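# Fairness Has a Sharp Price in Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers used in high-stakes settings are expected to treat protected groups alike and to withstand small input perturbations. Tran, Zhu, Fioretto and Van Hentenryck proved that these goals conflict for threshold rules on a one-dimensional Gaussian mixture. Their analysis leaves open how much robustness is lost when the data are general, the groups are many, and every classifier is allowed.

This paper gives two sharp laws for binary classification. First, for any bounded input density on $\mathbb R^d$ and any fairness criterion on $k$ group statistics, the best robust error of a fair classifier at attack radius $\epsilon$ equals that of a randomized relaxation up to $O(\epsilon\,\Phi(k,d))$. The explicit factor $\Phi$ is bounded when $k$ is polynomial in $d$ and has order $\sqrt d\,k^{1/d}$ when $k\ge e^d$. It is optimal up to a universal constant throughout, already for Gaussian inputs. Second, on smooth tasks, a fairness tolerance $\alpha$ acts in the worst case as a $1/\alpha$-fold enlargement of the attack radius. Together, these laws determine the worst-case cost of robustness under fairness for polynomially many groups. The main tool is a ham sandwich theorem whose cut has optimal size in every dimension.

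## 1. Introduction

A deployed classifier may be audited for disparities across many groups while also being exposed to manipulated inputs. Tran et al. [1] observed that networks trained for accuracy parity are easier to attack, and traced the effect to the distance between the data and the decision boundary. Their theory concerns thresholds and two Gaussian classes. It cannot tell whether a richer model would avoid the loss, or how the loss grows as more groups are protected.

One feature of their model points to a general answer. If two equally likely classes have equal error rates, the classifier accepts exactly half of the population. *A fairness constraint can therefore force the decision boundary to bisect a measure, and many constraints can force it to bisect many measures at once.* The resulting vulnerability is the mass lying near such a cut.

Starting from this observation, the paper (1) proves a ham sandwich theorem that bounds this mass optimally in the number of measures and the dimension, and (2) deduces that every randomized fair rule has a deterministic counterpart with identical accuracy and group statistics, at a controlled cost in robustness. It also (3) shows that this cost is unavoidable, even on tasks where fairness alone and robustness alone are both free. Finally, (4) it constructs a near-optimal fair rule for smooth tasks. For polynomially many groups, the worst-case cost of robustness under fairness is then of order
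$$
\min\Big\{1,\ \sqrt{\epsilon L/\alpha}+\epsilon/\sigma\Big\},
$$
where $L$ measures the smoothness of the task and $\sigma$ the spread of the inputs. Without fairness, the cost is at most $\sqrt{\epsilon L}$.

The results do not argue against fairness. They separate the vulnerability that fairness forces from the vulnerability that a better model could remove.

## 2. Related work

**Fairness.** Standard fair learning methods return randomized rules [2, 3]. On atomless data, Lyapunov's convexity theorem makes such rules deterministic [4], which also underlies duality in constrained learning [5]. It gives no control of the decision boundary. Cotter et al. [6] derandomize by hashing, and Wu et al. [7] use locality-sensitive hashing to keep nearby pairs together. Both preserve group statistics only approximately, and neither treats a worst-case perturbation of each input.

**Robustness.** Isoperimetry gives lower bounds on vulnerability for generative models [8] and identifies optimal robust classifiers for Gaussian classes [9]. Bungert et al. [10] express the robust error through a nonlocal perimeter. The relaxation in Section 4.2 is the convex relaxation studied there.

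**Robustness and fairness.** Xu et al. [11] and Ma et al. [12] show that adversarial training can widen class disparities, with theory for linear rules on Gaussian mixtures. Rivas and Frank [13] study parity and robustness experimentally. The closest work is [1], which concerns the effect of fairness on robustness.

**Mass partitions.** A polynomial of degree $m$ bisects any $k<\binom{m+d}{d}$ absolutely continuous measures [14]. In fixed dimension, the resulting order $k^{1/d}$ for the area of the cut is classical; see Guth [15], building on Gromov. For Gaussian measure, Kane's theorem [16] bounds the area by $O(m)$. When $k\le e^d$, Theorem 5.1 replaces $m$ by the optimal $\sqrt m$. It also holds for every bounded density and at every positive radius.

## 3. Problem Settings

A task is a random triple $(X,A,Y)$. The input $X$ has law $\mu$ on a separable metric space $\mathcal X$, the attribute $A$ takes finitely many values, and $Y\in\{-1,1\}$. A *classifier* is any Borel map $f:\mathcal X\to\{-1,1\}$. It does not observe $A$. The adversary may move $x$ anywhere in the open ball $B(x,\epsilon)$.

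The inputs are **$(d,\sigma)$-spread**, for $d\ge2$, if there is a 1-Lipschitz map $\Psi$ from $\mathcal X$ to Euclidean $\mathbb R^d$ such that $\Psi(X)$ has density at most $\sigma^{-d}$. Examples include the uniform law on any set of volume $\sigma^d$, and any data in $\mathbb R^d$ observed with independent $\mathcal N(0,\sigma^2I)$ noise. The condition places no restriction on labels or groups.

Throughout, $c,C>0$ are universal constants and $\operatorname{clip}$ denotes truncation to $[-1,1]$. For $k\ge2$, set
$$
\Phi(k,d)=k^{1/d}\sqrt{1+\frac{\ell}{\ln(ed/\ell)}},\qquad \ell=\min\{d,\ln k\}. \tag{1}
$$
This function increases with $k$. Multiplying $k$ by a constant changes it by at most a constant factor.

## 4. Preliminaries

### 4.1. Fairness and group statistics

A *statistic* is a functional $T(f)=\mathbb E[g(X)f(X)]$ with $g\in L^1(\mu)$. A *criterion on $k$ statistics* is any satisfiable condition $(T_1(f),\dots,T_k(f))\in\mathcal K\subseteq\mathbb R^k$.

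The leading example is **accuracy parity** with tolerance $\alpha\ge0$:
$$
\big|\Pr(f(X)\ne Y\mid A=a)-\Pr(f(X)\ne Y)\big|\le\alpha\quad\text{for all }a. \tag{2}
$$
The error of group $a$ is $\frac12-\frac12\mathbb E[\eta_a(X)f(X)]$, where
$$
\eta_a(x)=\mathbb E[Y\mathbf 1\{A=a\}\mid X=x]/\Pr(A=a).
$$
Thus $k$ groups require $k$ statistics. Demographic parity, equalized odds and predictive parity require $O(k)$ statistics, even when groups overlap.

### 4.2. Robustness and soft classifiers

A *soft classifier* is a Borel map $u:\mathcal X\to[-1,1]$. Its statistics are given by the same linear formulas. Its natural and robust errors are
$$
\mathcal L^{\rm nat}(u)=\mathbb E\,\frac{1-Yu(X)}2,\qquad
\mathcal L^{\rm rob}(u)=\mathbb E\sup_{x'\in B(X,\epsilon)}\frac{1-Yu(x')}2 .
$$
For classifiers these are the usual errors, and their difference is the *boundary error*. For soft $u$ they are the average errors of $\operatorname{sign}(u-t)$, where $t$ is uniform on $[-1,1]$ and revealed to the adversary.

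Write $u^+(x)$ and $u^-(x)$ for the supremum and infimum of $u$ on $B(x,\epsilon)$. Write $\partial f$ for the set of $x$ such that $f$ is not constant on $B(x,\epsilon)$. These are all Borel because the balls are open.

Let $\mathcal L^{\rm nat}_{\rm fair}$ and $\mathcal L^{\rm rob}_{\rm fair}$ be the infima of the two errors over fair classifiers. Let $\mathcal L^{\rm rob}_{\rm soft}$ be the infimum of the robust error over fair soft classifiers. When $\mathcal K$ is convex, as in (2), this is the value of a convex program.

## 5. How Much Does Fairness Weaken Robustness?

Without fairness constraints, softness gives no advantage, since some threshold of $u$ is at least as good as $u$. With constraints, every threshold may be unfair. This section determines the resulting cost. Proofs are collected in Appendix A.

### A Robust Ham Sandwich Theorem

**Theorem 5.1.** *Let $d,k\ge2$ and $\epsilon>0$. Let $\nu$ be a measure on $\mathbb R^d$ with density at most $1$ and finite mass $t$. For any Lebesgue integrable $g_1,\dots,g_k$, there is a Borel map $s:\mathbb R^d\to\{-1,1\}$ with*
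$$
\int sg_j\,dx=0\quad(j\le k),\qquad \nu(\partial s)\le C\epsilon\,\Phi(k,d)\,t^{1-1/d}.
$$

The proof builds a $(k+1)$-dimensional space of slowly varying functions, every one of which stays away from zero on most of the mass after normalization. In high dimension, the existence of this space comes from a bound on von Neumann entropy. The Borsuk–Ulam theorem then gives a soft bisection that is already binary on 99% of the mass, and a recursion handles the rest.

### The Price of Exact Fairness

**Theorem 5.2.** *Suppose the inputs are $(d,\sigma)$-spread, and fix any $k\ge2$ statistics. For every soft classifier $u$, some classifier $f$ has the same statistics, the same natural error, and*
$$
\mathcal L^{\rm rob}(f)\le\mathcal L^{\rm rob}(u)+C\frac\epsilon\sigma\Phi(k,d).
$$
*Consequently, for every criterion on $k$ statistics,*
$$
\mathcal L^{\rm rob}_{\rm soft}\le\mathcal L^{\rm rob}_{\rm fair}\le\mathcal L^{\rm rob}_{\rm soft}+C\frac\epsilon\sigma\Phi(k,d).
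$$

There are three regimes.

| Number of groups | Order of $\Phi(k,d)$ |
|---|---|
| polynomial in $d$ | $1$ |
| $k\le e^d$ | $\sqrt{1+\ln k/\ln(ed/\ln k)}$ |
| $k\ge e^d$ | $\sqrt d\,k^{1/d}$ |

In particular, *this price has the same order for polynomially many groups as for two*.

Post-processing methods such as [2] randomize according to a model's prediction and a group label. Theorem 5.2 applies to them directly.

**Corollary 5.3.** *In the setting of Theorem 5.2, suppose a fair soft classifier is a function of a classifier $f_0(x)$ and a group predictor $\hat a(x)$. Then some fair classifier has the same natural error and boundary error at most $\mu(\partial f_0\cup\partial\hat a)+C\epsilon\Phi(k,d)/\sigma$.*

### The Price Cannot Be Avoided

The lower bound applies to every distribution produced by a Lipschitz generator from Gaussian noise.

**Theorem 5.4.** *Let $d\ge2$ and $k\ge8$. Let $\mu_0$ be the law of $G(Z)$, where $Z\sim\mathcal N(0,I_d)$ and $G:\mathbb R^d\to\mathcal X$ is $\bar\sigma$-Lipschitz. Assume $\mu_0$ is atomless, and put $p=\min\{1,\epsilon\Phi(k,d)/\bar\sigma\}$.*

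1. *Some task with input law $\mu_0$ and $k$ groups has $\mathcal L^{\rm rob}_{\rm fair}\ge\mathcal L^{\rm rob}_{\rm soft}+cp$ under exact accuracy parity.*
2. *Let $\mu_1$ be any law whose support is at distance at least $2\epsilon$ from that of $\mu_0$. Let $0\le\alpha\le1/8$, with $\alpha\epsilon/\bar\sigma$ below a positive threshold depending only on $k$ and $d$. Then some task with input law $(\mu_0+\mu_1)/2$ and $k$ groups has Bayes error $3/8$, attained by a constant classifier, and satisfies under (2)*
$$
\mathcal L^{\rm nat}_{\rm fair}=\mathcal L^{\rm rob}_{\rm soft}=\tfrac38,\qquad \mathcal L^{\rm rob}_{\rm fair}\ge\tfrac38+cp .
$$

In part 2, one Bayes classifier is fair and another has no boundary error. The entire loss comes from asking for both properties. When $\alpha=0$, the threshold condition is vacuous.

For $\mathcal N(0,\sigma^2I_d)$ inputs, the largest gap over all choices of labels and groups is therefore
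$$
\Theta\big(\min\{1,\epsilon\Phi(k,d)/\sigma\}\big),
$$
with universal constants. By Kirszbraun's extension theorem, the same holds for each bi-Lipschitz image of a Gaussian in Euclidean space, up to its distortion. In that case $d$ is the latent dimension.

## 6. Beyond the Binary Euclidean Case

The upper bounds allow any metric. Under $\ell_\infty$ attacks, if some $d$ pixels have joint density at most $\sigma^{-d}$, the inputs are $(d,\sigma/\sqrt d)$-spread. With $d=\lceil\ln k\rceil+1$ such pixels, the price is $O(\epsilon\ln k/\sigma)$, whatever the image size.

With more than two labels, a statistic has the form $\mathbb E\,g(X,f(X))$, where each $g(\cdot,y)$ is integrable. The upper bound persists with one additional logarithm.

**Corollary 6.1.** *Suppose the inputs are $(d,\sigma)$-spread, the label set is finite, and $k\ge2$ statistics are given. For every finite mixture of classifiers, some classifier has the mixture's average statistics and natural error. Its robust error exceeds the mixture's average robust error by at most $C\epsilon\Phi(k,d)\ln k/\sigma$.*

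## 7. A Mitigating Solution with Ramp Classifiers

It remains to compare $\mathcal L^{\rm rob}_{\rm soft}$ with $\mathcal L^{\rm nat}_{\rm fair}$. A second mechanism appears here: a tight tolerance rewards a model for following small local differences between groups.

Call a task *$L$-smooth*, for $L>0$, if every $\eta_a$ has an $L$-Lipschitz version. Put $\eta=\sum_a\Pr(A=a)\eta_a$. The remedy is to replace the hard threshold by a ramp. Ramp rules obtained by quadratic regularization appear in fair post-processing [17]. The next result gives their robustness and shows that it is optimal.

**Theorem 7.1.** *For an $L$-smooth task under (2) with $0<\alpha\le1$, there is a fair soft classifier*
$$
u=\operatorname{clip}\Big(\frac{\eta-\sum_a\lambda_a(\eta_a-\eta)}{2\sqrt{\epsilon L/\alpha}}\Big),\qquad\lambda_a\in\mathbb R,
$$
*with $\mathcal L^{\rm rob}(u)\le\mathcal L^{\rm nat}_{\rm fair}+\sqrt{\epsilon L/\alpha}$. Without fairness constraints, the optimal robust error exceeds the Bayes error by at most $\sqrt{\epsilon L/2}$.*

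*Conversely, for $\alpha\le1/10$ and all $d,\sigma,L,\epsilon$, some $(d,\sigma)$-spread, $L$-smooth task with two groups and a constant Bayes classifier has*
$$
\mathcal L^{\rm rob}_{\rm soft}\ge\mathcal L^{\rm nat}_{\rm fair}+\tfrac1{128}\min\{1,\sqrt{\epsilon L/\alpha}\}.
$$

Rounding the ramp by Theorem 5.2 gives the total cost.

**Theorem 7.2.** *Fix $q\ge1$, and let $2\le k\le d^q$ and $0<\alpha\le1/10$. Over all $(d,\sigma)$-spread, $L$-smooth tasks with $k$ groups under (2),*
$$
\sup\big(\mathcal L^{\rm rob}_{\rm fair}-\mathcal L^{\rm nat}_{\rm fair}\big)\asymp\min\Big\{1,\ \sqrt{\frac{\epsilon L}{\alpha}}+\frac\epsilon\sigma\Big\},
$$
*with constants depending only on $q$. The lower bound holds on tasks whose Bayes classifier has no boundary error.*

## 8. Conclusions

Fairness weakens robustness in two ways. It magnifies the value of small differences between groups, and it forces the decision boundary through the data. This paper determined the worst-case size of each effect over all binary classifiers.

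The results concern population optima, and the lower bounds are worst-case over labels and groups. The rounding uses the Borsuk–Ulam theorem and is not claimed to be efficient. An efficient construction and the exact multi-class rate remain open.

## References

[1] C. Tran, K. Zhu, F. Fioretto, P. Van Hentenryck. Fairness increases adversarial vulnerability. arXiv:2211.11835, 2022. See also On the effects of fairness to adversarial vulnerability, IJCAI, 2024.

[2] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[3] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[4] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific J. Math., 1951.

[5] L. Chamon, S. Paternain, M. Calvo-Fullana, A. Ribeiro. Constrained learning with non-convex losses. arXiv:2103.05134.

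[6] A. Cotter, M. Gupta, H. Narasimhan. On making stochastic classifiers deterministic. NeurIPS, 2019.

[7] J. Wu, Y. Chen, Y. Liu. Metric-fair classifier derandomization. ICML, 2022.

[8] A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.

[9] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[10] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. Information and Inference, 2023.

[11] H. Xu, X. Liu, Y. Li, A. Jain, J. Tang. To be robust or to be fair: Towards fairness in adversarial training. ICML, 2021.

[12] X. Ma, Z. Wang, W. Liu. On the tradeoff between robustness and fairness. NeurIPS, 2022.

[13] P. Rivas, J. Frank. Robustness within a fairness budget: Parity frontiers and equal-opportunity reversal. arXiv:2611.16031.

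[14] A. Stone, J. Tukey. Generalized "sandwich" theorems. Duke Math. J., 1942.

[15] L. Guth. Minimax problems related to cup powers and Steenrod squares. Geom. Funct. Anal., 2009.

[16] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Computational Complexity, 2011.

[17] I. Alabdulmohsin, M. Lucic. A near-optimal algorithm for debiasing trained machine learning models. NeurIPS, 2021.

[18] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.

[19] G. Schechtman. A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. Lecture Notes in Math. 1376, 1989.

[20] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[21] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[22] E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. J. Math. Phys., 1973.

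[23] M. Ledoux. A simple analytic proof of an inequality by P. Buser. Proc. Amer. Math. Soc., 1994.

## A. Missing Proofs

Lyapunov's theorem is used in the following form [4]. Given finitely many finite atomless signed measures and a soft classifier $u$, some classifier has the same integrals as $u$.

### Proof of Theorem 5.1

The proof relies on Propositions A.1 and A.2 below. Let $c_1,C_1$ be the constants of Proposition A.2, with $c_1$ reduced so that $c_1C_1\le1/200$. Write $\Phi=\Phi(k,d)$ and set
$$
a=\max\{2C_1,1/c_1\}\,\epsilon\Phi,\qquad \omega_\theta(t)=at^{1-1/d}+\theta t .
$$
Let $H(\theta)$ be the statement of the theorem, for all $\nu$ and all $g_j$, with the bound $\omega_\theta(t)$. Lyapunov's theorem gives $H(1)$, which also settles $t=0$. It suffices to show that $H(\theta)$ implies $H(\theta/2)$, since $\theta t\le at^{1-1/d}$ after finitely many halvings.

If $\epsilon\Phi t^{-1/d}>c_1$, then $t\le at^{1-1/d}$ and any bisection suffices.

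Otherwise, dilate $\nu/t$ by the factor $t^{-1/d}$, which gives a probability density bounded by $1$. Apply Proposition A.2 at radius $\epsilon t^{-1/d}$ and undo the dilation. The map
$$
z\mapsto\Big(\int\operatorname{clip}(F_z)\,g_j\,dx\Big)_{j\le k}
$$
from $S^k$ to $\mathbb R^k$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $z$. For $u=\operatorname{clip}(F_z)$,
$$
\tfrac12\int(u^+-u^-)\,d\nu\le\int o_z\,d\nu\le C_1\epsilon\Phi\,t^{1-1/d}\le t/200 .
$$
If $|F_z(x)|>2$ and $o_z(x)\le1$, then $u$ is identically $1$ or identically $-1$ on $B(x,\epsilon)$. By Markov's inequality, the set $E_u$ of Proposition A.1 therefore has $\nu(E_u)\le t/100$.

Applied to restrictions of $\nu$, the statement $H(\theta)$ supplies the hypothesis of Proposition A.1 for $\lambda_j=g_j\,dx$. That proposition gives an exact bisection $s$ with
$$
\nu(\partial s)\le\tfrac a2t^{1-1/d}+5\,\omega_\theta(t/100)\le\omega_{\theta/2}(t),
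$$
where the last step uses $1-1/d\ge1/2$. ∎

**Proposition A.1.** *Let $\nu$ be a finite measure and $\lambda_1,\dots,\lambda_k$ finite signed measures on $\mathcal X$. Let $\omega(t)=at^{1-1/d}+\theta t$ with $a,\theta\ge0$. Suppose that, for every Borel set $E$ and Borel $\chi:\mathcal X\to[0,1]$, some classifier $s$ satisfies*
$$
\int s\chi\,d\lambda_i=0\quad(i\le k),\qquad \nu(E\cap\partial s)\le\omega(\nu(E)).
$$
*For a soft classifier $u$, put $E_u=\{|u^+|<1\}\cup\{|u^-|<1\}$. Then some classifier $f$ has $\int f\,d\lambda_i=\int u\,d\lambda_i$ for all $i$ and*
$$
\nu(\partial f)\le\tfrac12\int(u^+-u^-)\,d\nu+5\,\omega(\nu(E_u)). \tag{3}
$$
*If $\nu=\mu$, the requirement (3) may be replaced by $\mathcal L^{\rm rob}(f)\le\mathcal L^{\rm rob}(u)+5\omega(1)$.*

*Proof.* The argument adapts bit-by-bit rounding from discrepancy theory [18]. For $b=\pm1$, let $\pi_b(v)=v+b(1-|v|)$. Both maps are nondecreasing on $[-1,1]$ and fix $\pm1$. For a uniform random sign $b$, the value $\pi_b(v)$ has mean $v$ and lies in $\{-1,1\}$ with probability at least $1/2$.

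Start with $(u_0,U_0,V_0)=(u,u^+,u^-)$. At step $j\ge0$, apply the hypothesis to
$$
E_j=\{|U_j|<1\}\cup\{|V_j|<1\},\qquad\chi=1-|u_j|.
$$
Multiply the resulting classifier by a fresh uniform sign, and call the product $s_{j+1}$. At each $x$, obtain $u_{j+1},U_{j+1},V_{j+1}$ by applying $\pi_{s_{j+1}(x)}$ to $u_j(x),U_j(x),V_j(x)$.

The integrals $\int u_j\,d\lambda_i$ never change. For fixed $x$, each of the three sequences is a bounded martingale, and it remains in $(-1,1)$ after $j$ steps with probability at most $2^{-j}$. Define three $\pm1$-valued functions:

- $f(x)=1$ exactly when $u_j(x)$ reaches $1$;
- $V(x)=1$ exactly when $V_j(x)$ reaches $1$;
- $U(x)=-1$ exactly when $U_j(x)$ reaches $-1$.

Then $V\le U$, $\mathbb EU=u^+$ and $\mathbb EV=u^-$. By Fubini's theorem and dominated convergence, $f$ almost surely has the required integrals.

Let $W=\bigcup_{j\ge0}(E_j\cap\partial s_{j+1})$. Since $\mathbb E\nu(E_j)\le2^{1-j}\nu(E_u)$, concavity gives
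$$
\mathbb E\nu(W)\le\sum_{j\ge0}\omega\big(2^{1-j}\nu(E_u)\big)\le5\,\omega(\nu(E_u)).
$$

For $x\notin W$, induction shows that $V_j(x)\le u_j\le U_j(x)$ on $B(x,\epsilon)$. If $x\in E_j$, then $s_{j+1}$ is constant on the ball and monotonicity gives the step. If $x\notin E_j$, each bound is either trivial or says that $u_j$ is already absorbed on the whole ball.

Thus $V\le f^-\le f^+\le U$ outside $W$. It follows that
$$
\nu(\partial f)\le\tfrac12\int(U-V)\,d\nu+\nu(W)
$$
and, with the expectation taken over the data,
$$
\mathcal L^{\rm rob}(f)\le\tfrac12\,\mathbb E\big[\mathbf 1_{Y=-1}(1+U(X))+\mathbf 1_{Y=1}(1-V(X))\big]+\mu(W).
$$
Average the relevant right-hand side over the random signs, and choose an outcome that is no worse than the average. ∎

**Proposition A.2.** *There are universal $c_1,C_1>0$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$ with density at most $1$, and let $\epsilon\Phi(k,d)\le c_1$. There are continuous functions $F_z$, depending linearly on $z\in\mathbb R^{k+1}$, such that for every unit vector $z$,*
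$$
\mu(|F_z|\le2)\le\tfrac1{200},\qquad\int o_z\,d\mu\le C_1\epsilon\Phi(k,d),
$$
*where $o_z(x)=\sup_{x'\in B(x,\epsilon)}|F_z(x')-F_z(x)|$.*

*Proof.* Put $\delta=1/3600$ and $K=C_0k$, with a large universal integer $C_0$ chosen below. Take $\varphi$, $\rho$ and $R\le C\Phi(k,d)$ from Proposition A.3.

*i) Controlling oscillations.* On $\mathbb C^D$ define the positive semidefinite Hermitian form
$$
Q(y)=\sum_{j\ge0}\frac1{j!\,R^{2j}}\int|\nabla^j(y^*\varphi)|^2\,d\mu,
$$
using the Euclidean norm on tensors. Its trace is $D^{-1}\sum_le^{|\xi_l|^2/R^2}\le6$. Choose $c_1$ so that $\epsilon R\le1$. For $F=\operatorname{Re}(y^*\varphi)$, Taylor's series and the Cauchy–Schwarz inequality give
$$
\int\sup_{x'\in B(x,\epsilon)}|F(x')-F(x)|\,d\mu(x)\le\sqrt{e^{\epsilon^2R^2}-1}\,\sqrt{Q(y)}\le2\epsilon R\sqrt{Q(y)} . \tag{4}
$$

*ii) Two Lipschitz functionals.* Proposition A.3 forces $D>K$. Let $P$ project onto the top $K$ eigenvectors of $Q$, and put $P'=I-P$. Then $Q(P'y)\le6|y|^2/K$. With $\psi(v)=\min\{1,(2-|v|/\delta)_+\}$, define
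$$
\Lambda_1(y)=\sqrt{Q(P'y)},\qquad\Lambda_2(y)=\int\psi\big(\operatorname{Re}(y^*P'\varphi)\big)\,d\mu .
$$
Both are Lipschitz with constant $L_0=\delta^{-1}\sqrt{6/K}$. For $\Lambda_2$ this uses the term $j=0$ of $Q$.

Let $\Gamma$ be a standard Gaussian vector in $\mathbb C^D=\mathbb R^{2D}$. Then $\mathbb E\Lambda_1(\Gamma)\le\sqrt{12}$. The variable $\operatorname{Re}(\Gamma^*P'\varphi(x))$ is centered Gaussian with variance $1-|P\varphi(x)|^2$. Since $\int|P\varphi|^2d\mu=\operatorname{tr}(P\rho)\le\delta$, this variance is at least $1/2$ outside a set of mass $2\delta$. Hence
$$
\mathbb E\Lambda_2(\Gamma)\le2\delta+4\delta/\sqrt\pi\le5\delta .
$$

*iii) Uniformity over the sphere.* This step is Schechtman's argument [19]. Take independent copies $\Gamma_0,\dots,\Gamma_k$ and put $\Gamma_z=\sum_iz_i\Gamma_i$. For unit vectors $z,z'$, the vectors $\Gamma_{z+z'}$ and $\Gamma_{z-z'}$ are independent. Given the first, $\Lambda_i(\Gamma_z)-\Lambda_i(\Gamma_{z'})$ is an odd, $L_0|z-z'|$-Lipschitz function of a standard Gaussian vector. It is therefore centered and subgaussian with that parameter. Dudley's inequality [20] on $S^k$ yields
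$$
\mathbb E\sup_{|z|=1}\Lambda_i(\Gamma_z)\le\mathbb E\Lambda_i(\Gamma)+CL_0\sqrt k .
$$
For large $C_0$, these two expectations are at most $4$ and $6\delta$. By Markov's inequality, some outcome has suprema at most $12$ and $18\delta=1/200$. Set $F_z=(2/\delta)\operatorname{Re}(\Gamma_z^*P'\varphi)$ and apply (4). ∎

**Proposition A.3.** *Let $0<\delta<1$ and $K\ge3$, and let $\mu$ be a probability measure on $\mathbb R^d$ with density at most $1$. There are $\xi_1,\dots,\xi_D\in\mathbb R^d$ and $R\le C_\delta\Phi(K,d)$ such that, with*
$$
\varphi(x)=D^{-1/2}(e^{i\xi_l\cdot x})_{l\le D},\qquad\rho=\int\varphi\varphi^*\,d\mu,
$$
*one has $D^{-1}\sum_le^{|\xi_l|^2/R^2}\le6$, and $\operatorname{tr}(P\rho)\le\delta$ for every orthogonal projection $P$ of rank at most $K$.*

*Proof.* The frequencies are random, as in random Fourier features [21]. If each has law $\mathcal N(0,v^2I)$ and $R=2v\sqrt d$, then
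$$
\mathbb Ee^{|\xi_l|^2/R^2}=(1-\tfrac1{2d})^{-d/2}\le\sqrt2 .
$$
The first claim then holds with probability above $3/4$, whether or not the frequencies are independent. It remains to obtain the second with probability at least $3/4$. Let $X,X'$ be independent with law $\mu$, and let $c_\delta\le1/64$ be small.

**Case $\ln K\ge c_\delta d$.** Take $D=\lceil8K/\delta^2\rceil$ independent frequencies with $v=\sqrt\pi\,(8K/\delta^2)^{1/d}$. In this range $R\le C_\delta\Phi(K,d)$. Moreover,
$$
\mathbb E\operatorname{tr}\rho^2\le\frac1D+\mathbb Ee^{-v^2|X-X'|^2}\le\frac1D+\Big(\frac\pi{v^2}\Big)^{d/2}\le\frac{\delta^2}{4K}.
$$
Conclude by Markov's inequality and $\operatorname{tr}(P\rho)\le\sqrt{K\operatorname{tr}\rho^2}$.

**Case $\ell=\ln K<c_\delta d$.** Put
$$
n=\lceil\sqrt{d/\ell}\,\rceil,\qquad m=\lceil2\ell/\ln n\rceil,\qquad N=mn,\qquad D=n^m .
$$
Then $n\ge8$, $N\le4\sqrt{d\ell}\le d/2$, $D\ge K^2$ and $m\le8\Phi(K,d)^2$.

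Set $\kappa=\delta/16$ and $r=5\sqrt{2\pi}/(\kappa\sqrt d)$. Draw independent $w_{b,l}\sim\mathcal N(0,r^2I)$ for $b\le m$ and $l\le n$, and define
$$
\varphi_b(x)=n^{-1/2}(e^{iw_{b,l}\cdot x})_{l\le n},\qquad\varphi=\varphi_1\otimes\dots\otimes\varphi_m .
$$
Each frequency of $\varphi$ has law $\mathcal N(0,mr^2I)$, so $R=2r\sqrt{md}\le C_\delta\Phi(K,d)$.

*i) The phases have nearly full entropy.* For fixed $w$, consider the vector of phases $(w_{b,l}\cdot X\bmod2\pi)$ on the $N$-torus. Let $\Sigma$ be the sum of the squared moduli of the Fourier coefficients of its law. Then
$$
\mathbb E_w\Sigma=\mathbb E\Big(\sum_{j\in\mathbb Z}e^{-r^2j^2|X-X'|^2/2}\Big)^N\le\mathbb E(1+\kappa\zeta)^N,\qquad\zeta=\frac{\sqrt d}{5|X-X'|}.
$$
A ball of radius $y\sqrt d$ has volume at most $(2\pi e\,y^2)^{d/2}\le(5y)^d$. Hence $\Pr(\zeta\ge y)\le y^{-d}$, and $\mathbb E\zeta^N\le d/(d-N)\le2$. Minkowski's inequality gives $\mathbb E_w\Sigma\le e^{2\kappa N}$.

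With probability at least $3/4$, therefore, $\Sigma\le4e^{2\kappa N}$. Fix such a $w$. By Parseval's identity and Jensen's inequality, the relative entropy $h$ of the phases with respect to the uniform law satisfies
$$
h\le\ln\Sigma\le2\kappa N+\ln4 . \tag{5}
$$

*ii) One block.* Write $S(\rho)=-\operatorname{tr}\rho\ln\rho$. Let $z\in\mathbb C^n$ have unimodular entries whose phases have relative entropy $h'$, and put $\rho'=\mathbb Ezz^*/n$. The claim is that
$$
\ln n-S(\rho')\le2+2h'\ln n/n . \tag{6}
$$
Let $M=(\ln(n\rho'))_+/(2\ln n)$, defined spectrally. Then $0\preceq M\preceq I/2$ and $\operatorname{tr}M\le n/(2\ln n)$.

Let $\tilde z$ have independent uniform phases, and let $g$ be a complex Gaussian vector with independent circular entries of variance $1$. For a complex scalar $y$,
$$
\mathbb Ee^{2\operatorname{Re}(\bar y\tilde z_1)}=\sum_{j\ge0}\frac{|y|^{2j}}{(j!)^2}\le e^{|y|^2}.
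$$
Consequently,
$$
\mathbb Ee^{\tilde z^*M\tilde z}=\mathbb Ee^{2\operatorname{Re}(g^*M^{1/2}\tilde z)}\le\mathbb Ee^{g^*Mg}=\det(I-M)^{-1}\le e^{n/\ln n}.
$$
The variational inequality for relative entropy gives $n\operatorname{tr}(\rho'M)=\mathbb Ez^*Mz\le h'+n/\ln n$. Since $\ln n-S(\rho')\le2\ln n\cdot\operatorname{tr}(\rho'M)$, (6) follows.

*iii) All blocks.* Conditional von Neumann entropy, $S(\rho_{12})-S(\rho_1)$, is concave in the joint density matrix $\rho_{12}$ [22].

Let $\rho_{\le b}$ be the marginal of $\rho$ on its first $b$ tensor factors. Let $\rho'_b$ be the conditional expectation of $\varphi_b\varphi_b^*$ given the phases of the earlier blocks. Conditioning on those phases expresses $\rho_{\le b}$ as a mixture of product states with last factor $\rho'_b$. Thus
$$
S(\rho_{\le b})-S(\rho_{\le b-1})\ge\mathbb ES(\rho'_b).
$$
Sum over $b$, apply (6) to the conditional laws, and use the chain rule for relative entropy. This gives
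$$
\ln D-S(\rho)\le2m+2h\ln n/n . \tag{7}
$$

*iv) Projections.* Let $y=\operatorname{tr}(P\rho)$, where $P$ has rank at most $K\le\sqrt D$. The entropy of $\rho$ is at most the entropy of its diagonal in a basis adapted to $P$. Therefore
$$
S(\rho)\le\ln2+y\ln K+(1-y)\ln D\le\ln2+(1-y/2)\ln D .
$$
Combining this with (5), (7) and $\ln D=m\ln n$ gives $y\le8\kappa+6/\ln n+6/n$. Since $n\ge c_\delta^{-1/2}$, this is at most $\delta$ when $c_\delta$ is small enough. ∎

### Proof of Theorem 5.2 and Corollary 5.3

Add the statistic $\mathbb E[Yf(X)]$, which determines the natural error. Let $\lambda_i=g_i\mu$ represent the resulting $k+1$ statistics.

Given $E$ and $\chi$, push $\mu|_E$ and the measures $\chi\lambda_i$ forward by $\Psi/\sigma$. The first has density at most $1$, and the others are absolutely continuous. Apply Theorem 5.1 at radius $\epsilon/\sigma$ and compose the cut with $\Psi/\sigma$. Since $\Psi$ is 1-Lipschitz, this verifies the hypothesis of Proposition A.1 with
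$$
\omega(t)=C\frac\epsilon\sigma\Phi(k,d)\,t^{1-1/d}.
$$
The last assertion of that proposition proves the theorem. The same verification works when $\nu$ is any restriction of $\mu$.

For the corollary, $u^+=u^-$ outside $\partial f_0\cup\partial\hat a$. Hence $\mathcal L^{\rm rob}(u)-\mathcal L^{\rm nat}(u)\le\mu(\partial f_0\cup\partial\hat a)$. ∎

### Proof of Theorem 5.4

Apply Proposition A.4 below with $k_0=\lfloor k/4\rfloor$, and put $\bar h_j(x)=\mathbb E[h_j(Z)\mid G(Z)=x]$. If $f\circ G$ is not constant on $B(z,\epsilon/\bar\sigma)$, then $G(z)\in\partial f$. Therefore
$$
\max_j\Big|\int f\bar h_j\,d\mu_0\Big|\le\tau\quad\Longrightarrow\quad\mu_0(\partial f)\ge cp . \tag{8}
$$
In both constructions, $A$ is uniform and independent of $X$. Splitting a group into identical subgroups then brings the number of groups to exactly $k$.

*Part 1.* Index the groups by $(j,b)$ with $b=\pm1$, and let $\mathbb E[Y\mid X,A]=b\bar h_j(X)$. Then $Y$ is a fair coin given $X$, and $u=0$ is fair with robust error $1/2$. Every exactly fair $f$ is orthogonal to all the $\bar h_j$ and has robust error $\frac12+\frac12\mu_0(\partial f)$. Apply (8).

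*Part 2.* Index the groups by $(j,b,b')$ with $b,b'=\pm1$. Let $\mathbb E[Y\mid X,A]$ equal $b\bar h_j(X)$ on the support of $\mu_0$, and $\frac12+4b'\alpha$ on the support of $\mu_1$. With $y=\int f\,d\mu_1$, the natural error is $\frac12-\frac y8$. Condition (2) is equivalent to
$$
\Big|\int f\bar h_j\,d\mu_0\Big|\le4\alpha(1-|y|)\quad\text{for all }j .
$$
The constant classifier $1$ attains the Bayes error $3/8$. The soft classifier equal to $0$ on the open $\epsilon$-neighborhood of the support of $\mu_0$, and to $1$ elsewhere, is fair and has robust error $3/8$. Lyapunov's theorem applied on $\mu_0$ gives $\mathcal L^{\rm nat}_{\rm fair}=3/8$.

Every classifier satisfies
$$
\mathcal L^{\rm rob}(f)\ge\tfrac38+\tfrac18(1-y)+\tfrac14\mu_0(\partial f).
$$
Let $f$ be fair. If $4\alpha(1-y)\le\tau$, apply (8). Otherwise $\alpha>0$ and $(1-y)/8\ge\tau/(32\alpha)$. This is at least $p/32$ whenever $\alpha\epsilon/\bar\sigma\le\tau/\Phi(k,d)$. ∎

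**Proposition A.4.** *Let $\gamma=\mathcal N(0,I_d)$ and $d,k\ge2$. There are Borel functions $h_1,\dots,h_k$ bounded by $1$, and $\tau=\tau(k,d)>0$, such that every classifier $s$ with $\max_j|\int sh_j\,d\gamma|\le\tau$ satisfies*
$$
\gamma(\partial s)\ge c\min\{1,\epsilon\Phi(k,d)\}\quad\text{for all }\epsilon>0 .
$$

*Proof.* Put $M=c_0\Phi(k,d)^2$ with $c_0$ small and universal. Let $\Pi$ be the projection in $L^2(\gamma)$ onto polynomials of degree less than $M$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite polynomials of degree $j$ by $e^{-tj}$. Let $B$ be the centered ball of radius $4\sqrt d$, so that $\gamma(B^c)\le1/16$.

*i) A trace bound.* The claim is that $T=\operatorname{tr}(\mathbf 1_B\Pi\mathbf 1_B)\le k/16$ whenever $M>1$. It rests on $\Pi\preceq e^{tM}P_t$ for $t>0$. Write $\kappa=k^{1/d}$.

Suppose $\kappa\le100$, and let $\ell$ be as in (1). For small $c_0$, the condition $M>1$ forces $k\ge256$ and $M\le2\cdot10^4c_0\,\ell/\ln(ed/\ell)$. Taking $e^{-t}=\ell/(8d)$ gives
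$$
T\le e^{tM}(1-e^{-t})^{-d}\le e^{M\ln(8d/\ell)+\ell/4}\le e^{\ell/2}\le\sqrt k\le k/16 .
$$

Suppose $\kappa>100$, so that $M\le2c_0d\kappa^2$. By Mehler's formula with $r=e^{-t}$, the kernel of $P_t$ relative to $\gamma$ has diagonal $(1-r^2)^{-d/2}e^{r|x|^2/(1+r)}$. For $t\le1$ it follows that
$$
T\le e^{tM}\operatorname{vol}(B)\big(2\pi(1-r^2)\big)^{-d/2}\le e^{tM}(8/\sqrt t)^d .
$$
Taking $t=(100/\kappa)^2$ gives $T\le(0.08\,e^{2\cdot10^4c_0}\kappa)^d\le(\kappa/4)^d\le k/16$.

*ii) The constraints.* If $M>1$, the operator $\mathbf 1_B\Pi\mathbf 1_B$ has at most $k$ eigenvalues above $1/16$. Let $e_j$ be corresponding orthonormal eigenfunctions. Splitting $s=s\mathbf 1_B+s\mathbf 1_{B^c}$ gives
$$
\|\Pi s\|_2\le\tfrac12+\Big(\sum_j\langle s,e_j\rangle^2\Big)^{1/2}.
$$
If $M\le1$, the same inequality holds with the single function $e_1=1$.

Approximate each $e_j$ within $1/(16\sqrt k)$ in $L^2(\gamma)$ by a bounded function. Rescale these functions to obtain the $h_j$, padding the list with zeros. For small enough $\tau$, the hypothesis gives $|\langle s,e_j\rangle|\le1/(8\sqrt k)$, and hence $\|\Pi s\|_2\le5/8$. In particular $s$ is not constant. With $t=3/M$,
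$$
\|P_ts\|_2\le5/8+e^{-3}\le3/4 .
$$

*iii) The boundary.* This step follows Ledoux's semigroup method [23]. Put $\beta=\gamma(\partial s)$. Let $\Delta(x)$ be the distance from $x$ to the region with the opposite prediction, and set $g=s\min\{1,\Delta/\epsilon\}$. This function is $1/\epsilon$-Lipschitz and equals $s$ outside $\partial s$. Hence $\langle s,g\rangle\ge1-\beta$ and $\|\nabla g\|_1\le\beta/\epsilon$.

For independent standard Gaussians $Z,Z'$, the position and velocity of the path $Z\cos\phi+Z'\sin\phi$ are independent standard Gaussians at each $\phi$. Integrating $\nabla g$ along this path gives
$$
\|g-P_tg\|_1\le\arccos(e^{-t})\,\|\nabla g\|_1\le\sqrt{2t}\,\beta/\epsilon .
$$
Therefore
$$
1-\beta\le\langle P_ts,g\rangle+\|g-P_tg\|_1\le\frac34+\frac{\sqrt6\,\beta}{\epsilon\sqrt M}.
$$
Rearranging proves the proposition. ∎

### Proof of Corollary 6.1

For each classifier $f_i$ in the mixture, let $J_i(x)\in\mathbb R^{k+2}$ list the integrands of its $k$ statistics and its natural and robust errors conditional on $X=x$. By Carathéodory's theorem, $k+3$ classifiers suffice to reproduce the mixture's average of $\mathbb EJ_i(X)$. After duplicating some, place them with positive weights at the leaves of a complete binary tree of depth $O(\ln k)$. For a node $v$, let $J_v$ be the weighted average of the $J_i$ below it.

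Assign each input a node $v(x)$, initially the root, and descend one level at a time. If the children $v_\pm$ of $v(x)$ have relative weights $(1\pm u(x))/2$, then
$$
J_v=\tfrac12(J_{v_+}+J_{v_-})+\tfrac u2(J_{v_+}-J_{v_-}).
$$
Round $u$ by Proposition A.1, preserving its $k+2$ integrals against $(J_{v_+}-J_{v_-})\mu$. Move each input to the selected child. This leaves $\mathbb EJ_{v(X)}(X)$ unchanged.

In (3), take $\nu$ to be $\mu$ restricted to the inputs on whose ball the current assignment is constant. There $u^+=u^-$. Each level thus adds at most $C\epsilon\Phi(k,d)/\sigma$ to the mass of inputs whose ball meets two nodes.

At the leaves, set $f(x)=f_{v(x)}(x)$. It has the required statistics and natural error. Outside the accumulated exceptional set, it agrees with $f_{v(x)}$ on all of $B(x,\epsilon)$. ∎

### Proof of Theorem 7.1

*Upper bound.* For $\kappa>0$, maximize $\mathbb E[\eta u-\kappa u^2/2]$ over $|u|\le1$, subject to $|\mathbb E[(\eta_a-\eta)u]|\le2\alpha$ for all $a$. These constraints are exactly (2). A maximizer exists by weak compactness in $L^2(\mu)$, and the optimal value is at most $1$.

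Since $u=0$ is strictly feasible, Lagrange duality gives multipliers $\lambda$ such that the maximizer also maximizes
$$
\mathbb E[Su-\kappa u^2/2]+2\alpha\|\lambda\|_1,\qquad S=\eta-\sum_a\lambda_a(\eta_a-\eta),
$$
over $|u|\le1$, with the same value. Hence $u=\operatorname{clip}(S/\kappa)$ almost everywhere, and this formula is used to define $u$ on all of $\mathcal X$. Evaluating at $u=0$ shows that $2\alpha\|\lambda\|_1\le1$. Thus $S$ has Lipschitz constant at most $L(1+1/\alpha)\le2L/\alpha$.

Optimality gives $\mathcal L^{\rm nat}(u)\le\mathcal L^{\rm nat}_{\rm fair}+\kappa/4$. The Lipschitz bound gives $\mathcal L^{\rm rob}(u)\le\mathcal L^{\rm nat}(u)+\epsilon L/(\alpha\kappa)$. Choose $\kappa=2\sqrt{\epsilon L/\alpha}$.

Without constraints, $S=\eta$ and the excess is at most $\kappa/4+\epsilon L/(2\kappa)$. Choose $\kappa=\sqrt{2\epsilon L}$ and pass to a suitable threshold of $u$.

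*Lower bound.* Put $\delta=\min\{1,\sqrt{\epsilon L/\alpha}\}$ and $h(x)=\cos(\delta x_1/\epsilon)$. Let $X$ be uniform on $[0,T]^d$, where $T\ge\sigma$ is a multiple of $2\pi\epsilon/\delta$. Let $A=\pm1$ be an independent uniform sign, and set
$$
\mathbb E[Y\mid X,A]=\tfrac12+4\alpha A\big(1+\delta h(X)/4\big).
$$
This lies in $[0,1]$ and has Lipschitz constant $\alpha\delta^2/\epsilon\le L$. The constant $1$ is a Bayes classifier. The natural error of $u$ is $\frac12-\frac14\mathbb Eu$, and $u$ is fair exactly when
$$
\big|\mathbb Eu+\tfrac\delta4\mathbb E[hu]\big|\le\tfrac12 .
$$
The soft classifier $\frac12+\frac\delta{32}-\frac h4$ is fair. Lyapunov's theorem therefore gives $\mathcal L^{\rm nat}_{\rm fair}\le\frac38-\frac\delta{128}$.

Now let $u$ be any fair soft classifier, and put $o=\mathbb E[u^+-u^-]$. Let $\bar u(x)$ be the average of $u$ over the segment of length $\epsilon$ centered at $x$ in the first coordinate direction. Then $|u-\bar u|\le u^+-u^-$, and $|\partial_1\bar u|\le(u^+-u^-)/\epsilon$ almost everywhere. Integrate by parts against $(\epsilon/\delta)\sin(\delta x_1/\epsilon)$, which vanishes at $0$ and $T$. This yields
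$$
|\mathbb E[hu]|\le o+o/\delta\le2o/\delta .
$$
Fairness now gives $\mathbb Eu\le\frac12+\frac o2$, so $\mathcal L^{\rm nat}(u)\ge\frac38-\frac o8$. Each label has probability at least $1/4$ given $X$, so $\mathcal L^{\rm rob}(u)\ge\mathcal L^{\rm nat}(u)+\frac o8\ge\frac38$. ∎

### Proof of Theorem 7.2

By (1), $\Phi(k,d)$ is bounded in terms of $q$ when $k\le d^q$. Theorems 5.2 and 7.1 give the upper bound.

For the lower bound, it suffices to obtain each term separately with two groups, since groups can be split into identical subgroups. Theorem 7.1 supplies the first term.

For the second, take $X\sim\mathcal N(0,\sigma^2I_d)$, an independent uniform sign $A$, and $\mathbb E[Y\mid X,A]=\frac12+4\alpha A$. Each $\eta_a$ is constant, and so is the Bayes classifier. Fairness means $|\mathbb Ef|\le1/2$, whence $\mathcal L^{\rm nat}_{\rm fair}=3/8$.

A fair classifier therefore accepts a set of mass between $1/4$ and $3/4$. By the Gaussian isoperimetric inequality, the $\epsilon$-neighborhood of this set has at least the mass of the $\epsilon$-neighborhood of a halfspace of equal mass. Hence $\mu(\partial f)\ge c\min\{1,\epsilon/\sigma\}$. The boundary error is at least $\mu(\partial f)/4$, which completes the proof. ∎
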